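# Sample Complexities for Deep Networks Beyond the All-Layer Margin: Two Halves Suffice, Three Thirds Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

For deep networks, the all-layer margin of Wei and Ma gives a generalization bound that is polynomial in depth. Its hypothesis is demanding, since predictions must survive a joint perturbation of every layer. We determine how far this hypothesis can be weakened. 1) It suffices to be stable to perturbations of the first half of the layers and, separately, of the second half. The same bound then holds, provided that predictions are made by a two-player game played inside the network. 2) This is the limit: without the game the network can need exponentially many samples in its depth, and with three parts in place of two, so can every learner. 3) For general families of perturbable sets of layers, learning ReLU networks of any width with Frobenius norms $B$ and margin $m$ takes $(B/m)^{2G+O(1)}$ samples at any fixed depth. Here $G$ is the longest run of layers missed by the best *two* sets in the family. For uniform convergence, the same formula holds with the best *single* set.

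## 1 Introduction

Margin bounds for deep networks usually contain a product of weight norms, which is exponential in depth. Wei and Ma (2019) remove this product by changing the margin. Their all-layer margin $m_i$ is the size of the smallest joint perturbation of all layers that makes the network misclassify example $i$. They prove

$$\text{Test error}\lesssim \frac1n\sqrt{\sum_{i=1}^n\Big(\frac{\text{total complexity of the layers}}{m_i}\Big)^2}+\text{low order terms}.\tag{1.1}$$

They attribute this guarantee to the simultaneity of the perturbations, but give no lower bound. We ask how much simultaneity is needed. To this end, we fix a family $\mathcal S$ of sets of layers and let the adversary perturb any one set in $\mathcal S$. This can only increase the margin.

The question has two answers, according to whether we want the large-margin network itself to generalize or only want to learn. Let $\rho$ be the ratio of the Frobenius norm bound to the margin. For ReLU networks we show, informally,

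$$\text{samples for every large-margin network to generalize}\approx\rho^{2G_1},\qquad \text{samples to learn}\approx\rho^{2G_2}.\tag{1.2}$$

Here $G_j$ is the longest run of layers missed by the best union of $j$ sets of $\mathcal S$ that contains the output layer. Our contributions are as follows.

1. In Section 2, we prove (1.1) for the *split margin*, where the adversary perturbs either the early layers or the late layers. The bound is for a repaired classifier $F^\dagger$, the outcome of a game in which each player controls one part of the network $F$. It covers arbitrary layer classes and adversarially robust classification.

2. In Section 3, we prove the upper bounds in (1.2). They do not depend on the width or the input dimension.

3. In Section 4, we prove lower bounds whose exponents match up to an additive universal constant. For the split margin, uniform convergence needs exponentially many samples in the depth, although polynomially many suffice to learn. With three parts, no learner is polynomial. For single-layer margins, uniform convergence needs $\rho^{2r+O(1)}$ samples at depth $r$, while learning needs $\rho^{r+O(1)}$.

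### 1.1 Additional Related Work

Margins at individual hidden layers have been used as training objectives (Elsayed et al., 2018) and as empirical predictors of generalization (Jiang et al., 2019). Sokolić et al. (2017) give input-margin bounds that are exponential in the dimension of the data. Tsai et al. (2021) give norm-product upper bounds under weight perturbations of a subset of layers. We know of no published characterization of the sample complexity of such margins.

Norm-based bounds (Bartlett et al., 2017; Golowich et al., 2018; Sellke, 2023) contain a product over all layers. The recent width-free bound of Shamir (2026) multiplies only adjacent Frobenius norms, but retains the product of operator norms. Our covering argument borrows his scheme of sampling neurons and re-embedding the sample in the next layer. His cover has entropy of order $\epsilon^{-4}$, which would double our exponents. We obtain $\epsilon^{-2}$ by sampling at several precisions, as in multilevel Monte Carlo (Giles, 2008) and the two-layer analysis of Daniely and Granot (2024).

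Learning without uniform convergence is known for robust losses (Montasser et al., 2019) and partial concept classes (Alon et al., 2021); see also Nagarajan and Kolter (2019). The distinction between one set and two is the classical one between detecting and correcting errors. Its analogue for general families is the $Q^{(2)}$ condition of Hirt and Maurer (2000). Our lower bounds use redundant computation and voting, which go back to von Neumann (1956).

### 1.2 Notation

Labels lie in $\{\pm1\}$, and $\mathrm{err}(F)=P(yF(x)\le0)$. We write $P_n$ for the empirical distribution of $n$ independent samples from $P$, and make the usual measurability assumptions. Vector norms are Euclidean. We let $\|f\|_{\rm op}$ be the least $c$ with $\|f(h)\|\le c\|h\|$ for all $h$. The Frobenius and entrywise $\ell_1$ norms are $\|\cdot\|_{\rm fro}$ and $\|\cdot\|_{1,1}$. The symbol $\lesssim$ hides universal constants.

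## 2 Warmup: The Split Margin and its Guarantees

Let $F$ have layers $f_i\in\mathcal F_i$ for $i\in[r]$, a fixed activation $\phi$ (possibly the identity), and a scalar output. Following Wei and Ma, the perturbed network is

$$h_0=x,\qquad z_i=f_i(h_{i-1})+\delta_i\|h_{i-1}\|,\qquad h_i=\phi(z_i),\qquad F(x,\delta)=z_r.$$

Write $\|\delta\|^2=\sum_i\|\delta_i\|^2$ and $\operatorname{supp}\delta=\{i:\delta_i\ne0\}$. For a family $\mathcal S$ of subsets of $[r]$ that is closed under taking subsets, define

$$m_F^{\mathcal S}(x,y)=\inf\{\|\delta\|:\ \operatorname{supp}\delta\in\mathcal S,\ yF(x,\delta)\le0\}.$$

The all-layer margin is the case $\mathcal S=2^{[r]}$. For fixed $t$, the *split margin* $m_F^{\rm split}$ is the case where $\mathcal S$ consists of the subsets of $\{1,\dots,t\}$ and the subsets of $\{t+1,\dots,r\}$.

For $\theta>0$, consider the following game. Player $+$ chooses $(\delta_1,\dots,\delta_t)$ with norm at most $\theta$. Player $-$ then chooses $(\delta_{t+1},\dots,\delta_r)$ with norm at most $\theta$. Set $F^\dagger_\theta(x)=+1$ if player $+$ can force $F(x,\delta)>0$, and $F^\dagger_\theta(x)=-1$ otherwise.

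As in Wei and Ma, assume that for every $\epsilon>0$, each $\mathcal F_i$ has an $\epsilon$-cover in $\|\cdot\|_{\rm op}$ of log-size at most $\mathcal C_i^2/\epsilon^2$, with $\mathcal C_i>0$. Put $\mathcal C=\sum_i\mathcal C_i$.

**Theorem 2.1.** *With probability $1-\eta$, every $F$ with $V_F:=\mathbb E_{P_n}[m_F^{\rm split}(x,y)^{-2}]<\infty$ satisfies*

$$\mathrm{err}(F_\theta^\dagger)\lesssim\frac{\mathcal C}{\sqrt n}\sqrt{V_F}+\frac{\log(2/\eta)}n,\qquad\text{where }\ \theta=\frac{\mathcal C}{\sqrt{1+\lfloor\mathcal C\sqrt{nV_F}\rfloor}}.$$

This is the bound of Wei and Ma's Theorem 2.3, with a larger margin and with $F^\dagger_\theta$ in place of $F$. The proof uses a standard symmetrization argument, stated next and proved in Appendix A.

**Lemma 2.2.** *Associate two sets of examples, $\mathrm{Good}(F)$ and $\mathrm{Right}(F)$, with each $F\in\mathcal F$. Suppose that for every set $X$ of at most $2n$ examples, $\mathcal F$ can be partitioned into at most $e^H$ cells so that $\mathrm{Good}(F')\cap X\subseteq\mathrm{Right}(F)$ whenever $F,F'$ share a cell. Then with probability $1-\eta$, all $F\in\mathcal F$ satisfy*

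$$P(\mathrm{Right}(F)^c)\le6P_n(\mathrm{Good}(F)^c)+\frac{16(H+\log(2/\eta))}n.$$

The role of the game is to supply this inclusion. Whichever player has the correct sign can make its own half imitate a nearby network that has a large margin.

**Claim 2.3.** *If $\sum_i\|f_i-f_i'\|_{\rm op}^2\le\theta^2$ and $m_{F'}^{\rm split}(x,y)>2\theta$, then $F^\dagger_\theta(x)=y$.*

*Proof.* We use the substitution from Wei and Ma's Claim 2.5. Given the same incoming vector $h$, the perturbation $\delta_i$ in $F$ and the perturbation

$$\delta_i'=\delta_i+(f_i(h)-f_i'(h))/\|h\|$$

in $F'$ produce the same $z_i$. (Take $\delta_i'=\delta_i$ if $h=0$.) Moreover, $\|\delta_i-\delta_i'\|\le\|f_i-f_i'\|_{\rm op}$.

Let player $y$ move so that $\delta_i'=0$ on its own layers. This costs at most $\theta$, so it is legal. Whatever the opponent does, $\delta'$ is supported on the opponent's layers and has norm at most $2\theta$. Hence $yF(x,\delta)=yF'(x,\delta')>0$. ∎

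*Proof of Theorem 2.1.* For an integer $j\ge1$, put $\theta=\mathcal C/\sqrt j$ and cover $\mathcal F_i$ at radius $(\theta/2)\sqrt{\mathcal C_i/\mathcal C}$. This gives at most $e^{4j}$ cells, within which $\sum_i\|f_i-f_i'\|_{\rm op}^2\le\theta^2$. Apply Lemma 2.2 with failure probability $\eta2^{-j}$, with $\mathrm{Good}(F)=\{m_F^{\rm split}>2\theta\}$, and with $\mathrm{Right}(F)=\{F^\dagger_\theta(x)=y\}$. By Markov's inequality, simultaneously for all $j$ and $F$,

$$\mathrm{err}(F_\theta^\dagger)\lesssim \mathcal C^2V_F/j+(j+\log(2/\eta))/n.$$

Take $j=1+\lfloor\mathcal C\sqrt{nV_F}\rfloor$. ∎

**Extension to robust classification.** These cells do not depend on the inputs, so Claim 2.3 applies at every point of a perturbation set $\mathcal B(x)$. The same proof therefore bounds the robust error of $F^\dagger_\theta$, with the margin replaced by $\inf_{x'\in\mathcal B(x)}m_F^{\rm split}(x',y)$.

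## 3 Generalization Guarantees for ReLU Networks

From now on $\phi$ is the ReLU, $f_i(h)=W_ih$, and $r\ge4$. Let $\mathcal F_B$ contain all such networks, of any widths, with $\|W_i\|_{\rm fro}\le B$ for every $i$. Fix a target margin $m$ with $\rho=B/m\ge2$.

**Definition 3.1.** A *pattern* is a family $\mathcal S$ that contains $\{r\}$, is closed under taking subsets, and satisfies the following for every nonempty $S\in\mathcal S$.

- (P1) If $i\le\max S$, then $(S\cap[i-1])\cup\{i\}\in\mathcal S$.
- (P2) If $\max S\ge r-2$, then $(S\cap[r-3])\cup\{r\}\in\mathcal S$.

For $S\ni r$, let $\operatorname{gap}(S)$ be the largest number of consecutive layers in $[r]\setminus S$. Put $\operatorname{gap}(S)=\infty$ if $r\notin S$. Define

$$G_1=\min_{S\in\mathcal S}\operatorname{gap}(S),\qquad G_2=\min_{S,S'\in\mathcal S}\operatorname{gap}(S\cup S').$$

Condition (P1) lets an attack finish early, and is used only in the upper bounds. Condition (P2) lets an attack on the last three layers move to the output, and is used only in the lower bounds. The following families are patterns.

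| The adversary may perturb | $G_1$ | $G_2$ |
|---|---|---|
| all layers | $0$ | $0$ |
| layers $1,\dots,t$ or layers $t+1,\dots,r$, for $t\le r-3$ | $t$ | $0$ |
| one of three equal consecutive parts, for $r\ge9$ | $2r/3$ | $r/3$ |
| any $k$ layers | $\lceil r/k\rceil-1$ | $\lceil r/(2k)\rceil-1$ |

**Theorem 3.2.** *Fix a pattern $\mathcal S$. There is a map $F\mapsto F^\dagger$, depending only on $\mathcal S,B,m$, such that with probability $1-\eta$ all $F\in\mathcal F_B$ satisfy*

$$\mathrm{err}(F^\dagger)\le6P_n(m_F^{\mathcal S}<m)+\frac{(2\rho)^{2G_2+14}\operatorname{poly}(r,\log(\rho n))+16\log(2/\eta)}n.$$

*The same statement holds for $\mathrm{err}(F)$ with $G_1$ in place of $G_2$.*

Dividing every $W_i$ by $m$ divides every margin by $m$. We may therefore assume $m=1$ and $B=\rho$.

The argument of Section 2 does not apply directly, because $\mathcal F_B$ has no finite operator-norm cover. Nor can we first compress the network, since that would perturb all layers at once. Instead, we let networks imitate one another only in a few coordinates per layer.

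For $i<r$, let the columns of $Q_i$ be orthonormal left singular vectors of $W_i$ for the singular values exceeding $1/4$. There are $D_i\le16\rho^2$ of them. Put $Q_r=1$ and $D_r=1$. The remainder $T_i=(I-Q_iQ_i^\top)W_i$ has operator norm at most $1/4$. Given any vectors $\xi_i\in\mathbb R^{D_i}$, define the *clamped computation*

$$h_0=x,\qquad z_i=Q_i\xi_i+T_ih_{i-1},\qquad h_i=\phi(z_i).$$

The *proposal* of layer $i$ and the running scale are

$$\Phi_i^F(x,\xi_1,\dots,\xi_{i-1})=Q_i^\top W_ih_{i-1},\qquad \nu_0=\|x\|,\qquad\nu_i=\|\xi_i\|+\nu_{i-1}/4.$$

The scale $\nu_i$ does not depend on the weights. We have

$$z_i=W_ih_{i-1}+Q_i(\xi_i-\Phi_i^F),\tag{3.1}$$

so accepting every proposal gives $\xi_r=F(x)$. Our first lemma shows that the proposals have small entropy at any width.

**Lemma 3.3.** *Let $X$ be a set of at most $2n$ inputs and let $0<\epsilon<1$. Then $\mathcal F_\rho$ can be partitioned into at most $e^H$ cells, where*

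$$H\le\rho^{12}\epsilon^{-2}\operatorname{poly}(r,\log(\rho n/\epsilon)),$$

*so that any $F,F'$ in one cell have the same $D_1,\dots,D_r$ and satisfy $\|\Phi_i^F-\Phi_i^{F'}\|\le\epsilon\nu_{i-1}$ for all $i$, all $x\in X$ and all $\xi$.*

The second lemma shows that a margin at the layers of $S$ also absorbs small errors in the layers just before them. Say that $I\subseteq[r]$ is *$G$-guarded by $S$* if $I$ is a disjoint union of intervals of at most $G+1$ layers whose right endpoints form $S$. Put

$$\epsilon_G=\frac1{80\sqrt r\,(2\rho)^{G+1}}.$$

**Lemma 3.4.** *Let $F\in\mathcal F_\rho$ have $m_F^{\mathcal S}(x,y)\ge1$, and let $I$ be $G$-guarded by some $S\in\mathcal S$. Suppose that $\xi_i=\Phi_i^F$ for $i\notin I$, and $\|\xi_i-\Phi_i^F\|\le2\epsilon_G\nu_{i-1}$ for $i\in I$. Then $y\xi_r>0$.*

We prove these lemmas in Appendices B and C.

*Proof of Theorem 3.2.* Choose disjoint $S^+,S^-\in\mathcal S$ whose union has gap $G=G_2$. Cut $[r]$ into intervals after each element of the union. Let $I^\pm$ be the union of the intervals ending in $S^\pm$, so that $I^\pm$ is $G$-guarded by $S^\pm$.

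In the game for $F$, the vectors $\xi_1,\dots,\xi_r$ are chosen in order, and player $\pm$ moves at the layers of $I^\pm$. A move is legal if $\|\xi_i-\Phi_i^F\|\le\epsilon_G\nu_{i-1}$. Set $F^\dagger(x)=+1$ if player $+$ can force $\xi_r>0$, and $F^\dagger(x)=-1$ otherwise.

Take the cells of Lemma 3.3 with $\epsilon=\epsilon_G$. Suppose that $F,F'$ share a cell, $x\in X$, and $m_{F'}^{\mathcal S}(x,y)\ge1$. In the game for $F$, player $y$ may legally play $\xi_i=\Phi_i^{F'}$ at each of its turns. Every legal move of the opponent is within $2\epsilon_G\nu_{i-1}$ of $\Phi_i^{F'}$. Lemma 3.4, applied to $F'$ and $I^{-y}$, gives $y\xi_r>0$. Hence $F^\dagger(x)=y$, and Lemma 2.2 with $\mathrm{Good}(F)=\{m_F^{\mathcal S}\ge1\}$ gives the first bound.

For the second bound take $G=G_1$, so that all of $[r]$ is $G$-guarded by one set of $\mathcal S$. Choose $\xi_i=\Phi_i^F$ for all $i$. Lemma 3.4 applied to $F'$ gives $yF(x)>0$, and Lemma 2.2 applies again. ∎

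**Comparison to existing bounds.** Every pattern contains all singletons. Setting hidden layer $i$ to zero costs $\|h_i\|/\|h_{i-1}\|$, so $m_F^{\mathcal S}(x,y)\ge m$ implies $yF(x)\ge m^r\|x\|$. The bounds of Golowich et al. and Sellke then give about $\rho^{2r}$ samples. Shamir's bound is also exponential in $r$ on this class. For the split margin, Theorem 3.2 gives $\rho^{14}$, up to logarithms and a polynomial in $r$. We show next that no bound valid for the networks themselves can achieve this.

## 4 Lower Bounds for ReLU Networks

Call $P$ *realizable* if some $F\in\mathcal F_B$ has $m_F^{\mathcal S}(x,y)\ge m$ almost surely.

**Theorem 4.1.** *Let $\mathcal S$ be a pattern with $Z$ maximal sets. Put $K=(15(r+Z)\log_2\rho)^8$, suppose $\rho\ge8K$, and let $N_j=(\rho/K)^{2G_j-10}$. The following hold for every $n$, in input dimension $O(r\log\rho)$.*

*(a) If $G_2\ge6$, then for every learning algorithm there is a realizable $P$ on which its expected error is at least $\frac1{32}\min\{1,N_2/n\}$.*

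*(b) If $G_1\ge6$, then there is a realizable $P$ for which*

$$\mathbb E\,\sup\{\mathrm{err}(F):F\in\mathcal F_B,\ P_n(m_F^{\mathcal S}<m)=0\}\ge\tfrac1{32}\min\{1,N_1/n\}.$$

*Both statements also hold under the constraint $\|W_i\|_{1,1}\le B$, with $N_j^{1/3}$ in place of $N_j$.*

Thus for every pattern with $G_j\ge6$, as $\rho\to\infty$, the corresponding exponent in (1.2) lies between $2G_j-10$ and $2G_j+14$. The $\|\cdot\|_{1,1}$ version shows that Theorem 2.1 cannot be pushed further in Wei and Ma's own measure of complexity.

**Corollary 4.2.** *For every large $r$ divisible by $6$, there are classes of depth-$r$ ReLU networks and margins $m$ with $\mathcal C/m=r^{O(1)}$ for which the following hold.*

1. *For the split margin with $t=r/2$, a network with margin $m$ on all training examples can have constant test error when $n=r^{\Omega(r)}$.*
2. *For the margin with three equal parts, every learner needs $r^{\Omega(r)}$ samples.*

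*Proof.* Apply the $\|\cdot\|_{1,1}$ version with $\rho=r^{10}$. Since $Z\le3$, we have $\rho/K\ge r$ for large $r$. In the first case $G_1=r/2$, and in the second $G_2=r/3$. The networks constructed below have width $d$ with $\log d=O(r\log\rho)$. The standard cover of an $\ell_1$ ball (Wei and Ma, Claim B.5) gives $\mathcal C_i=O(B\sqrt{\log d})$. ∎

Theorem 4.1 follows from the next construction. Let $\alpha=1/2$ for the Frobenius norm and $\alpha=3/2$ for $\|\cdot\|_{1,1}$. For $a\in\{0,1\}^\ell$, write $x_a=(1,a)$.

**Lemma 4.3.** *Let $j\in\{1,2\}$, $q=G_j-5\ge1$ and $\ell\ge1$. Put $R=r+\ell+Z$ and $m_0=1/(1000R^3)$. For each $s:\{0,1\}^\ell\to\{0,1\}$ there is a network $F_s$, on a common architecture of width $O(R2^\ell)$, whose weight matrices have norm at most $144R^52^{\alpha\ell/q}$ and for which:*

- *if $s(a)=1$, then $m_{F_s}^{\mathcal S}(x_a,+1)\ge m_0$;*
- *if $s(a)=0$, then $F_s(x_a)<0$, and when $j=2$ also $m_{F_s}^{\mathcal S}(x_a,-1)\ge m_0$.*

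The network stores many copies of $s$ at a tiny scale. Each copy is read and amplified within its own interval of layers. A perturbation inside the interval can corrupt the result, but cannot disturb the other copies. If no two attacks together meet every interval, the correct label can always be identified. The proof is in Appendix D.

*Proof of Theorem 4.1.* Let $N=2^\ell$ be the largest power of two not exceeding $(\rho/K)^{q/\alpha}$. Then $N\ge4$ and $\ell\le2r\log_2\rho$, so $R\le3(r+Z)\log_2\rho$ and $K\ge(5R)^8$. The ratio of the weight norms to $m_0$ in Lemma 4.3 is at most $144000R^8\rho/K\le\rho$. Multiplying all weights by $m/m_0$ gives norms at most $B$ and margins at least $m$.

Put mass $p=1/(2\max\{n,N\})$ on each of $N-1$ of the points $x_a$, and the remaining mass on the last one. Each light point is absent from the sample with probability at least $1/2$. The expected unseen mass is therefore at least $(N-1)p/2\ge\frac18\min\{1,N/n\}$.

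For (a), take $j=2$ and label $x_a$ by $2s(a)-1$ for uniformly random $s$. Every such distribution is realizable, and any learner errs with probability at least $1/2$ on an unseen point.

For (b), take $j=1$ and label every point $+1$, which is realizable with $s\equiv1$. If $s$ is the indicator of the sample, then $F_s$ has margin at least $m$ on the sample and errs on every unseen point.

In both cases we finish with $N\ge\frac12(\rho/K)^{q/\alpha}$. ∎

## 5 Conclusion

The simultaneity in the all-layer margin plays two roles. For the network itself to generalize with polynomially many samples, one permitted attack must leave no long run of layers untouched. For learning, two attacks may share this task. Our results are statistical, and we do not know whether a classifier as good as $F^\dagger$ can be evaluated efficiently. We have also not determined the additive constants in the exponents.

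## Appendix A: Missing Proof for Section 2

*Proof of Lemma 2.2.* Put $t=16(H+\log(2/\eta))>8$, and let $b_F$ count the training examples outside $\mathrm{Good}(F)$. Suppose that some $F$ has $nP(\mathrm{Right}(F)^c)>6b_F+t$. By Chebyshev's inequality, with probability at least $1/2$ an independent ghost sample of size $n$ has more than $3b_F+t/2$ examples outside $\mathrm{Right}(F)$.

Partition $\mathcal F$ for the set of pooled examples. For each cell, let $E$ be the set of the $2n$ positions whose examples are good for no member of the cell. For $F$ in that cell, $E$ contains every position outside $\mathrm{Right}(F)$ and no position in $\mathrm{Good}(F)$. On the event above, some cell therefore has training and ghost counts $e,e'$ in $E$ with $e'>3e+t/2$. This implies $|E|\ge t/2$ and $e'-e\ge|E|/2$.

Swap each training example with its ghost independently with probability $1/2$. Then $e'-e$ is a sum of at most $|E|$ independent signs, so each cell has probability at most $e^{-|E|/8}\le e^{-t/16}$ of this event. The original event has probability at most $2e^{H-t/16}=\eta$. ∎

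## Appendix B: Covering the Proposals

This section proves Lemma 3.3. In the first two statements, $\Omega$ is a finite set and $\psi$ is a map from $\Omega$ to a Euclidean space with $\|\psi\|\le4$. Inequalities between maps hold at every point of $\Omega$.

**Claim B.1** (after Zhang, 2002). *For $b,t>0$ there is a set of vectors of log-size at most $16b^2t^{-2}\log(2|\Omega|+1)$ that contains, for each $\|u\|\le b$, some $\hat u$ with $|\langle u-\hat u,\psi\rangle|\le t$.*

*Proof.* Start from $\hat u=0$. While some $\omega$ violates the inequality, add $\pm(t/16)\psi(\omega)$ with the sign of the violation. Each step decreases $\|u-\hat u\|^2$ by at least $t^2/16$, so there are at most $16b^2/t^2$ steps. ∎

**Lemma B.2.** *Let $b\ge v\ge1$ and $0<\tau\le1$. Put $L=\lceil\log_2(4v/\tau)\rceil$ and $\lambda=\log(8(L+1)|\Omega|)$. There is a family $\Psi$ of maps on $\Omega$, depending only on $\psi,b,v,\tau$, with*

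$$\log|\Psi|\lesssim(L+1)^3b^6\lambda^2/\tau^2$$

*and the following property. Whenever $\|U\|_{\rm fro}\le b$, $\|V\|_{\rm fro}\le v$ and $\|U\psi\|\le2$, there are $\psi'\in\Psi$ and a matrix $V'$ such that*

$$\|V\phi(U\psi)-V'\psi'\|\le\tau,\qquad\|\psi'\|^2\le13,\qquad\|V'\|_{\rm fro}^2\le2(L+1)v^2.$$

The last two bounds do not involve $b$. This prevents the norms from compounding when we iterate.

*Proof.* Let $u_j$ be the rows of $U$ and $v_j$ the columns of $V$. Choose probabilities $p_j\ge\frac12(\|u_j\|^2/b^2+\|v_j\|^2/v^2)$, and discard indices with $p_j=0$. The vectors $\bar u_j=u_j/\sqrt{p_j}$ and $\bar v_j=v_j/\sqrt{p_j}$ have norms at most $\sqrt2b$ and $\sqrt2v$. By homogeneity, for $j\sim p$,

$$V\phi(U\psi)=\mathbb E_j\,\bar v_j\phi(\langle\bar u_j,\psi\rangle),\qquad\mathbb E_j\,\phi(\langle\bar u_j,\psi\rangle)^2\le4.$$

For $0\le l\le L$, use Claim B.1 to approximate $\bar u_j$ to accuracy $2^{-l}$ by a vector $u_{j,l}$ from a fixed set of log-size $O(b^24^l\lambda)$. Put $u_{j,-1}=0$ and

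$$g_{j,l}=\phi(\langle u_{j,l},\psi\rangle)-\phi(\langle u_{j,l-1},\psi\rangle).$$

Then $|g_{j,0}|\le7b$, $\mathbb E_jg_{j,0}^2\le9$, and $|g_{j,l}|\le3\cdot2^{-l}$ for $l\ge1$. The sum $\sum_l\mathbb E_j\bar v_jg_{j,l}$ telescopes, and is within $\sqrt2v2^{-L}\le\tau/2$ of $V\phi(U\psi)$.

Let $M=Cb^4(L+1)^2\lambda/\tau^2$ for a large universal $C$. At level $l$, draw $M_l=\lceil M4^{-l}\rceil$ independent indices from $p$. We use Hoeffding's inequality in Hilbert space (Pinelis, 1994): the average of $M'$ i.i.d. vectors of norm at most $c$ is within $c\sqrt{8\lambda/M'}$ of its mean with probability at least $1-2e^{-\lambda}$. Here $\|\bar v_jg_{j,l}\|\le10b^22^{-l}$ and $g_{j,0}^2\le49b^2$. A union bound over $(L+2)|\Omega|$ events gives a draw for which, throughout $\Omega$:

- at each level, the sample average of $\bar v_jg_{j,l}$ is within $\tau/(2(L+1))$ of its mean;
- at level $0$, the sample average of $g_{j,0}^2$ is at most $10$.

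For each index $j$ drawn at level $l$, give $\psi'$ the coordinate $g_{j,l}/\sqrt{M_l}$ and give $V'$ the column $\bar v_j/\sqrt{M_l}$. The total error is at most $\tau$. Also $\|\psi'\|^2\le10+9\sum_{l\ge1}4^{-l}=13$, and each level contributes at most $2v^2$ to $\|V'\|_{\rm fro}^2$.

Finally, $\psi'$ is determined by the sampled pairs $(u_{j,l},u_{j,l-1})$. Since $4^L\lesssim M$, the logarithm of the number of possibilities is $O(\sum_lM_lb^24^l\lambda)=O((L+1)Mb^2\lambda)$. ∎

*Proof of Lemma 3.3.* First partition by $(D_1,\dots,D_{r-1})$, which adds at most $r\log(16\rho^2+1)$ to $H$. We then treat each $i$ separately and take the common refinement.

*Reduction to a finite domain.* Write $\xi_0=x$, $\bar\xi_j=4^{j-i+1}\xi_j$ and $\bar z_j=4^{j-i+1}z_j$ for $j<i$. Then $\nu_{i-1}=\sum_{j<i}\|\bar\xi_j\|$ is a norm on the arguments of $\Phi_i^F$. For $i\ge2$ and $2\le j<i$,

$$\bar z_1=Q_1\bar\xi_1+4T_1\bar\xi_0,\qquad\bar z_j=Q_j\bar\xi_j+4T_j\phi(\bar z_{j-1}),\qquad\Phi_i^F=Q_i^\top W_i\phi(\bar z_{i-1}).$$

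Since $\|4T_j\|_{\rm op}\le1$, each $\bar z_j$ is $1$-Lipschitz in this norm and $\Phi_i^F$ is $\rho$-Lipschitz. All are positively homogeneous.

For each $x\in X$, take an $\epsilon/(4\rho)$-net of the unit ball of $\operatorname{span}(x)\times\prod_{1\le j<i}\mathbb R^{D_j}$. The union $\Omega$ of these nets can be chosen with

$$\log|\Omega|\le\log(2n)+16r\rho^2\log(12\rho/\epsilon).$$

Two proposals within $\epsilon/2$ on $\Omega$ are within $\epsilon\nu_{i-1}$ for all $x\in X$ and all $\xi$. It thus suffices to cover the proposals on $\Omega$ to accuracy $\epsilon/4$.

*The cover.* Put $\tau=\epsilon/(20r\rho)$ and $v=4\rho$. Define $L$ as in Lemma B.2 and let $b=v\sqrt{2L+3}$. For $1\le j<i$, we construct $U_j,\psi_j$ with

$$\|\bar z_j-U_j\psi_j\|\le(j-1)\tau,\qquad\|U_j\|_{\rm fro}\le b,\qquad\|\psi_j\|\le4.$$

Since $\|\bar z_j\|\le1$, these imply $\|U_j\psi_j\|\le2$. Start with $\psi_1=(\bar\xi_1,\bar\xi_0)$, which does not depend on $F$, and $U_1=(Q_1,4T_1)$. Given $U_j,\psi_j$, apply Lemma B.2 with $V=4T_{j+1}$, and set

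$$\psi_{j+1}=(\bar\xi_{j+1},\psi'),\qquad U_{j+1}=(Q_{j+1},V').$$

The error grows by at most $\tau$. Also $\|\psi_{j+1}\|^2\le14$ and $\|U_{j+1}\|_{\rm fro}^2\le v^2+2(L+1)v^2=b^2$.

A last application, to $U_{i-1},\psi_{i-1}$ and $V=Q_i^\top W_i$, gives $\|\Phi_i^F-V'\psi'\|\le r\rho\tau$. For $i=1$, simply take $V'=Q_1^\top W_1$ and $\psi'=x$. Round each of the at most $16\rho^2$ rows of $V'$ to accuracy $\tau$ by Claim B.1. The total error is at most $(r+4)\rho\tau\le\epsilon/4$.

Each $\psi_{j+1}$ belongs to a family determined by $\psi_j$. Summing the log-sizes over $j$ and $i$, and including the rounding, gives $H\lesssim r^2(L+1)^3b^6\lambda^2/\tau^2$. Up to $\operatorname{poly}(r,\log(\rho n/\epsilon))$, the factors $b^6$, $\lambda^2$ and $\tau^{-2}$ are at most $\rho^6$, $\rho^4$ and $\rho^2\epsilon^{-2}$. ∎

## Appendix C: Moving Perturbations to Permitted Layers

This section proves Lemma 3.4. Put $\theta=16\rho\epsilon_G=1/(10\sqrt r(2\rho)^G)$. The case $S=\emptyset$ is immediate, so assume $S\neq\emptyset$. A positive margin implies $x\ne0$.

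**Claim C.1.** *Let $F,x,y,I,S$ be as in Lemma 3.4, and let $\delta$ be supported on $I$ with $\|\delta_i\|\le\theta$ for all $i$. Then $yF(x,\delta)>0$, and the perturbed layers satisfy*

$$\|h_i\|\ge\tfrac12\|h_{i-1}\|\qquad\text{for }1\le i<\max S.\tag{C.1}$$

*Proof.* Put $\beta=1/(5\sqrt r)$. Consider an interval $[a,b]$ with $b-a\le G$, and suppose that the inequality in (C.1) holds for all $i<b$. Let $\tilde z_j,\tilde h_j$ be computed from $h_{a-1}$ without further perturbation. For $a\le j\le b$,

$$\|z_j-\tilde z_j\|\le\theta\sum_{l=a}^j\rho^{j-l}\|h_{l-1}\|\le\theta\|h_{b-1}\|\sum_{l=a}^b(2\rho)^{b-l}\le\beta\|h_{b-1}\|.$$

In particular, $\|\tilde h_{b-1}\|\ge(1-\beta)\|h_{b-1}\|>0$. This gives the following replacement rule.

> If $\|e\|\le\kappa\|h_{b-1}\|$, then starting from $h_{a-1}$, a single perturbation at layer $b$ of norm at most $(\beta+\kappa)/(1-\beta)$ produces $z_b+e$.

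Suppose that (C.1) first fails at $i$. Apply the rule with $e=0$ and $\kappa=0$ to each interval of $I$ that ends before $i$. Apply it once more with $e=-h_i$ and $\kappa=1/2$, using $[a,i]$ if $i$ lies in an interval of $I$ starting at $a$, and $[i,i]$ otherwise. The resulting perturbation is supported in $(S\cap[i-1])\cup\{i\}$, which lies in $\mathcal S$ by (P1). Its norm is at most

$$\frac{\sqrt r\,\beta+1/2}{1-\beta}\le\frac78.$$

Since $\phi(z_i-h_i)=0$, it makes the output zero. This contradicts $m_F^{\mathcal S}(x,y)\ge1$ and proves (C.1).

Now apply the rule with $e=0$ and $\kappa=0$ to every interval of $I$. This reproduces $F(x,\delta)$ with a perturbation supported in $S$ of norm at most $1/4$. Hence $yF(x,\delta)>0$. ∎

*Proof of Lemma 3.4.* We show by induction on $i\le\max S$ that $h_{i-1}\ne0$ and $\nu_{i-1}\le8\rho\|h_{i-1}\|$. This holds for $i=1$. When it holds at $i$, the vector

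$$\delta_i=Q_i(\xi_i-\Phi_i^F)/\|h_{i-1}\|$$

has norm at most $16\rho\epsilon_G=\theta$, and vanishes if $i\notin I$. By (3.1), the clamped computation through layer $i$ is the perturbed computation with $\delta_1,\dots,\delta_i$. If $i<\max S$, Claim C.1 applied to $(\delta_1,\dots,\delta_i,0,\dots,0)$ gives $\|h_i\|\ge\frac12\|h_{i-1}\|$. Therefore

$$\nu_i=\|\xi_i\|+\nu_{i-1}/4\le(\rho+\theta+2\rho)\|h_{i-1}\|\le8\rho\|h_i\|,$$

which completes the induction. After layer $\max S$ every proposal is accepted. Thus $\xi_r=F(x,\delta)$ with $\delta_i=0$ for $i>\max S$, and Claim C.1 gives $y\xi_r>0$. ∎

## Appendix D: Construction for the Lower Bounds

This section proves Lemma 4.3. Put $N=2^\ell$, $A=12(\ell+1)^3N^\alpha$ and $g=A^{1/q}$. Then $1\le g\le12R^3N^{\alpha/q}$.

### D.1 The network

**The bus.** Neurons $u,\hat a_1,\dots,\hat a_\ell$ copy the input $(1,a)$ through layers $1,\dots,r-2$ with weight $1$. In all formulas below, a neuron reads its arguments from the preceding layer.

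**A lookup.** Let $f:\{0,1\}^\ell\to[-1,1]$. We describe three layers which, if they are unperturbed and the incoming bus is within $0.1$ of $(1,a)$ in each coordinate, produce the pre-activation $uf(a)/A$ exactly.

The first layer computes $c_i=\phi(3\hat a_i-u)$ and $c_i'=\phi(3\hat a_i-2u)$, so that $c_i-c_i'=ua_i$. Before rescaling, the second computes the features

$$\phi\Big(\sum_ib_i(c_i-c_i')-tu\Big)=u\,\phi(\langle a,b\rangle-t),\qquad b\in\{0,1\}^\ell,\quad t=-1,\dots,\ell-1.$$

For integers $0\le k\le\ell$ we have $(-1)^k=\sum_t\gamma_t\phi(k-t)$, where $\gamma_{-1}=1$, $\gamma_0=-3$, and $\gamma_t=4(-1)^{t+1}$ for $t\ge1$. Expand $f(a)=\sum_b\hat f(b)(-1)^{\langle a,b\rangle}$, where $\sum_b\hat f(b)^2\le1$. The third-layer weights $\hat f(b)\gamma_t$ then recover $uf(a)$. The norms are bounded as follows.

| | Frobenius | $\lVert\cdot\rVert_{1,1}$ |
|---|---|---|
| second layer | $(\ell+1)^{3/2}N^{1/2}$ | $3(\ell+1)^2N$ |
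| third layer | $4(\ell+1)^{1/2}$ | $4(\ell+1)N^{1/2}$ |

In each case the product is at most $A$. We rescale these two layers to have norm at most $1$ each and output $uf(a)/A$. Their operator norms are then also at most $1$.

**The votes.** Let $\mathcal J$ consist of all intervals of $q+3=G_j-2$ layers inside $[r-3]$. Each $J\in\mathcal J$ gets its own neurons. Its first three layers perform a lookup ending in a neuron $p_0$, with $f=s$ if $q$ is even and $f=1-s$ otherwise. Its remaining layers compute

$$p_t=\phi(g^{t-q}u-gp_{t-1}),\qquad t=1,\dots,q.$$

Without perturbations in $J$, we have $p_0=g^{-q}uf(a)$. Each step complements the bit and multiplies its amplitude by $g$, so $p_q=us(a)$. The *vote* $v_J=p_q$ is then copied along the bus to layer $r-2$. The amplifying weight is negative, so a corrupted neuron $p_{t-1}$ cannot make $p_t$ large.

**The last three layers.** Let $\mathcal H$ consist of the maximal sets of $\mathcal S$ that meet $\{r-2,r-1,r\}$. Let $\mathcal J(S)$ consist of the intervals in $\mathcal J$ disjoint from $S$. For each $S\in\mathcal H$, layer $r-1$ contains the *checks*

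$$\chi_S^+=\phi\Big(\frac u2-\sum_{J\in\mathcal J(S)}(u-v_J)\Big),\qquad\chi_S^-=\phi\Big(\frac u2-\sum_{J\in\mathcal J(S)}v_J\Big).$$

When $j=1$, we omit the neurons $\chi_S^-$. The last three layers also perform a lookup of $2s-1$, whose final linear form we call $\pi$. The output is

$$F_s=\sum_{S\in\mathcal H}(\chi_S^+-\chi_S^-)+\frac{\pi}{100R}.$$

Adding the contributions of the bus, lookups, amplifiers, checks and output, every weight matrix has norm at most

$$(\ell+1+r)+(9\ell+2)+r(g+1)+2Z(2r+1)+(2Z+1)\le12R^2g\le144R^5N^{\alpha/q}.$$

Each layer has at most one group of features, so the width is $O(RN)$.

### D.2 Effect of a perturbation

Fix an input $x_a$ and any $\delta$ with $\|\delta\|\le m_0$. Put $\sigma=1/(100R)$.

**Claim D.1.** *Every hidden layer has norm at most $10R$. Throughout the bus, $|u-1|\le\sigma$, $|\hat a_i-a_i|\le\sigma$ and $0\le v_J\le1+3\sigma$. If $J$ is disjoint from $\operatorname{supp}\delta$, then $|v_J-s(a)|\le2\sigma$.*

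*Proof.* We induct on the layer. If all earlier layers have norm at most $10R$, then each additive perturbation so far has norm at most $10Rm_0\le\sigma/r$. A value on the bus therefore drifts by at most $\sigma$ in total.

Since $p_{t-1}\ge0$, each $p_t$ with $t\ge1$ is at most $1+2\sigma$, and so each vote is at most $1+3\sigma$. The neurons $c_i,c_i'$ are at most $4$. Each feature vector has norm at most $4\sqrt{2\ell+1}+\sigma\le8\sqrt\ell$, and each $p_0$ is at most $9\sqrt\ell$. Each check is at most $(1+\sigma)/2+4r\sigma+\sigma\le1$. The squared norm of the current layer is thus at most $4(\ell+1)+81r\ell+2Z\le100R^2$, which completes the induction.

An unperturbed interval outputs exactly $us(a)$, and this value then drifts by at most $\sigma$. ∎

Call $J$ *clean* if it is disjoint from $\operatorname{supp}\delta$, and put $y=2s(a)-1$. Every summand inside a check is at least $-4\sigma$. A clean interval contributes at most $3\sigma$ to the sum in $\chi_S^y$, and at least $1-3\sigma$ to the sum in $\chi_S^{-y}$. There are at most $r$ summands, $r\sigma\le1/100$, and the check itself is perturbed by at most $\sigma$. Consequently:

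- (i) If every $J\in\mathcal J(S)$ is clean, then $\chi_S^y\ge1/4$.
- (ii) If some $J\in\mathcal J(S)$ is clean, then $\chi_S^{-y}=0$.

### D.3 Proof of Lemma 4.3

Let $\|\delta\|\le m_0$ and $S'=\operatorname{supp}\delta\in\mathcal S$.

**The case $j=2$.** Fix $S\in\mathcal H$. By (P2), $\bar S=(S\cap[r-3])\cup\{r\}$ lies in $\mathcal S$. By the definition of $G_2$, the union $\bar S\cup S'$ misses $G_2$ consecutive layers of $[r-1]$. At least $G_2-2$ of these lie in $[r-3]$, so $\mathcal J(S)$ contains a clean interval. By (ii), every check of the wrong sign vanishes. There are now two possibilities.

- Suppose $S'$ avoids the last three layers. Then $\pi=uy/A$ exactly and the output is unperturbed. The checks of the correct sign are nonnegative, so $yF_s(x_a,\delta)>0$.
- Suppose $S'$ meets the last three layers. Then $S'\subseteq S$ for some $S\in\mathcal H$, and every interval of $\mathcal J(S)$ is clean. By (i), $\chi_S^y\ge1/4$. Claim D.1 gives $|\pi|\le10R$, so $yF_s(x_a,\delta)\ge1/4-1/10-\sigma>0$.

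Hence $m_{F_s}^{\mathcal S}(x_a,y)\ge m_0$.

**The case $j=1$.** If $s(a)=1$, there are no checks of the wrong sign. The same two possibilities give $m_{F_s}^{\mathcal S}(x_a,+1)\ge m_0$.

If $s(a)=0$, take $\delta=0$. For each $S\in\mathcal H$, the set $\bar S$ misses $G_1$ consecutive layers, so $\mathcal J(S)$ is nonempty. By (ii), every $\chi_S^+$ vanishes, and $F_s(x_a)=-1/(100RA)<0$. ∎
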